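# A SQUARE-ROOT LAW FOR NONCONVEX VALUE FUNCTIONS WITH BOUNDED SENSITIVITIES, WITH APPLICATION TO SUM OF LINEAR RATIOS PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $h(t)$ be the optimal value of a linear program whose cost and right-hand side both depend affinely on a parameter $t$ in a convex body $T\subset R^p$. This function is in general neither convex nor concave. Suppose that the primal and dual sensitivities are at most one in the dual of a known norm, and let $\mathcal N$ be the number of $\varepsilon$-balls of that norm needed to cover $T$. We prove that $C^p\sqrt{\mathcal N}$ adaptively chosen primal-dual solves determine $h$ within $\varepsilon$ on all of $T$, and that $c^p\sqrt{\mathcal N}$ are necessary in the worst case, where $c,C>0$ are absolute constants. Nonadaptive methods, and methods that see only values and derivatives of $h$, need $c^p\mathcal N$. Thus the optimal order is $\varepsilon^{-p/2}$, as in the convex case. The result extends to a class of convex programs that contains the two-layer form of the sum of $p$ linear ratios. For that problem, with fixed $p$ and fixed denominator ranges, $O(\varepsilon^{-p/2}\log(1/\varepsilon))$ linear programs tabulate the value function wherever it lies below a prescribed level. No bound on the multipliers is needed, provided that a relative violation $\varepsilon$ of the denominator constraints is allowed.

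**Key words:** *parametric programming, sum of linear ratios, Lagrange multipliers, monotone operator, computational complexity*

**Mathematics Subject Classification:** *90C31, 90C32, 90C60*

## 1 Introduction

Consider the parametric convex program

$$(\mathrm Q_t):\quad h(t)=\min\{F(x,t)\mid (x,t)\in\Gamma\},\qquad t\in T,$$

where $T\subset R^p$ is compact and convex with nonempty interior, $\Gamma\subset R^n\times T$ is convex, and $F:R^n\times T\to R$ is convex in $x$ and concave in $t$. The basic case is the linear program

$$h(t)=\min\{c(t)^\top x\mid Ax\ge b(t),\ x\ge0\},\quad c(t)=c^0+\sum_{i=1}^pt_ic^i,\quad b(t)=b^0+\sum_{i=1}^pt_ib^i.\tag{1.1}$$

Such value functions occur in sensitivity analysis [27] and in two-stage stochastic programming [16]. They are called implicitly convex-concave in [4].

They also occur in fractional programming. Let $f_i,g_i$ be affine functions that are positive on a polytope $\Omega\subset R^n_+$ given by $m$ inequalities. To solve

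$$(\mathrm P):\quad\min_{x\in\Omega}\ \phi(x)=\sum_{i=1}^p\frac{f_i(x)}{g_i(x)},$$

Huang and Shen [12] minimize the optimal value of the linear program

$$(\mathrm P_t):\quad h(t)=\min\Big\{\psi(x,t)=\sum_{i=1}^p\frac{f_i(x)}{t_i}\ \Big|\ x\in\Omega,\ g(x)\ge t\Big\}$$

over a box. In the parameters $1/t_i$, this program has the form $(\mathrm Q_t)$. Their algorithm bounds $h$ from below by means of the Lagrange multipliers of $(\mathrm P_t)$, following the one-parameter method of Xia et al. [26]. However, the multiplier term is discarded in their error estimate, and the resulting count $O(\varepsilon^{-p})$ is that of a plain grid. This raises the question of how much the primal and dual solutions of the subproblems reveal about $h$.

When only the cost or only the right-hand side varies, $h$ is concave or convex, and much is known. Dudley [6] and Bronshtein and Ivanov [2] constructed polyhedral approximations of size $O(\varepsilon^{-p/2})$, and Naszódi et al. [19] obtained an affine-invariant bound with an exponential constant. For $p=1$, Rote [23] proved that the sandwich algorithm has the optimal order. For $p=2$, Sonnevend [24] came within a logarithm of this order and showed that adaptivity is essential. Rates for sandwich algorithms in higher dimension are studied in [14]. Multiplicative approximation was treated by Helfrich et al. [11] for several cost parameters, and by Nemesch et al. [20] for one right-hand side parameter.

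When both vary, one can separate the two occurrences of $t$ and bound the resulting saddle function, as in Frauendorfer [8] and Baucke et al. [1]. This doubles the dimension, so a second-order approximation of the saddle function again suggests the count $\varepsilon^{-p}$. Li and Cui [16] use the same lifting to find stationary points. For global minimization, halved exponents are familiar from second-order relaxations, for instance in Vavasis [25], but such relaxations do not give $h$ at a prescribed parameter. To our knowledge, no exponent below $p$ has been established for the uniform approximation of $h$ with constants independent of the size of the program.

The purpose of this paper is to determine this complexity. Assume that the sensitivities are bounded with respect to a known norm (Assumption A below), and let $\mathcal N$ be the number of $\varepsilon$-balls needed to cover $T$. Our contributions are as follows.

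1. At most $C^p\sqrt{\mathcal N}$ solves of $(\mathrm Q_t)$ give upper and lower bounds that differ by at most $\varepsilon$ everywhere on $T$. They also give a feasible $\varepsilon$-optimal solution at every parameter whose distance from the boundary is at least $5\varepsilon$ (Theorems 3.3 and 4.3).
2. This count is optimal up to the value of $C$, for every $T$, every norm and every $\varepsilon$, even for randomized algorithms. The square root is lost without adaptivity, and also if only $h$ and its derivatives are observed (Theorem 4.5).
3. Two applications need no sensitivity bounds. One tabulates $(\mathrm P_t)$ up to a small constraint violation, with the optimal exponent $p/2$ (Theorem 5.1). The other gives relative error for (1.1) with nonnegative $b^i,c^i$ and positive parameters (Theorem 5.2).

The proof rests on one observation: the gap between the natural upper and lower bounds depends only on the *difference* of the dual and primal sensitivities, and this difference is a monotone map on $R^p$. We sample that map by combining Minty's parametrization [18] with the center of gravity method [15]. Throughout, complexity means the number of subproblems solved. The remaining work is discussed in Remark 4.4.

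Section 2 reduces $(\mathrm Q_t)$ to a two-point inequality, and Section 3 derives the bounds. Section 4 gives the algorithm, its analysis and the lower bounds. Section 5 contains the applications, and Section 6 concludes.

## 2 Equivalent Problem

In this section, we specify what one solve returns and characterize the functions $h$ that can arise.

A *record* at $t\in T$ consists of $h(t)$, an optimal solution $x(t)$, and vectors $y(t),z(t)\in R^p$ such that

$$F(x(t),s)\le h(t)+\langle y(t),s-t\rangle\quad\text{for all }s\in T,\tag{2.1}$$

$$F(x,t)\ge h(t)+\langle z(t),s-t\rangle\quad\text{for all }(x,s)\in\Gamma.\tag{2.2}$$

We call $y$ and $z$ the primal and dual sensitivities. For (1.1), any optimal primal-dual pair $(x,\lambda)$ gives a record with

$$y_i=(c^i)^\top x,\qquad z_i=(b^i)^\top\lambda,$$

and (2.2) is weak duality. Records need not be unique, and the solver may choose among them.

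**Assumption A.** A norm $\|\cdot\|$ on $R^p$ is known such that, at every $t\in T$, the solver returns a record with $\|y(t)\|_*\le1$ and $\|z(t)\|_*\le1$.

Here $\|\cdot\|_*$ is the dual norm. We write $B$ and $B^\circ$ for the primal and dual unit balls, $|\cdot|$ for the Euclidean norm, and $D$ for the Euclidean unit ball. Lipschitz constants are absorbed in the norm: if $|y|,|z|\le L$, take $\|\cdot\|=L|\cdot|$.

**Theorem 2.1.** *Any two records satisfy*

$$h(s)-h(t)\ge\langle z(t)+y(s),\,s-t\rangle.\tag{2.3}$$

*Consequently $w=z-y$ is monotone:*

$$\langle s-t,\,w(s)-w(t)\rangle\ge0.\tag{2.4}$$

*Conversely, any functions $h,y,z$ on $T$ that satisfy (2.3) are the value function and sensitivities of a problem $(\mathrm Q_t)$.*

*Proof.* By (2.2) at $t$ and (2.1) at $s$,

$$h(t)+\langle z(t),s-t\rangle\le F(x(s),t)\le h(s)+\langle y(s),t-s\rangle,$$

which gives (2.3). Adding the same inequality with $s$ and $t$ exchanged gives (2.4).

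For the converse, use variables $(x_0,x)\in R\times R^p$ and put $F=x_0+\langle x,t\rangle$. Let $\Gamma$ be the convex hull of the points

$$\big(h(s)-\langle y(s),s\rangle,\ y(s),\ s\big),\qquad s\in T.$$

At these points (2.2) coincides with (2.3), so (2.2) holds on $\Gamma$ by linearity. In particular, every feasible solution at $t$ costs at least $h(t)$. The generating point with $s=t$ has cost $h(t)$ and satisfies (2.1) with equality. □

Inequality (2.3) is the diagonal form of the interpolation inequality for saddle functions; see [13]. Under Assumption A it shows that $h$ is 2-Lipschitz.

**Remark 2.2.** Suppose that $b(t)$ and $c(t)$ in (1.1) are nonlinear with Lipschitz Jacobians, and that the primal and dual solutions are bounded. Weak duality gives

$$h(s)-h(t)\ge\lambda(t)^\top(b(s)-b(t))+x(s)^\top(c(s)-c(t)).$$

Thus $y=c'(t)^\top x$ and $z=b'(t)^\top\lambda$ satisfy (2.3) up to an error $\beta|s-t|^2$, for some $\beta$. The vectors $y-\beta t$ and $z+\beta t$ satisfy it exactly. Hence our results on values also cover smooth data, with a larger norm.

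**Remark 2.3.** The class is not contained in the differences of convex functions. Take $h(t)=\sum_{k\ge0}4^{-k}\cos(2^kt)$ on $[0,1]$. With $\delta=|s-t|$, the error formula for the trapezoidal rule gives

$$\big|h(s)-h(t)-\tfrac12(h'(s)+h'(t))(s-t)\big|\le\sum_{k\ge0}\min\{2^k\delta^3/12,\ 2^{1-k}\delta\}\le5\delta^2.$$

So (2.3) holds with $y=h'/2-5t$ and $z=h'/2+5t$. But $h'$ is nowhere differentiable [10], so it has bounded variation on no interval.

## 3 Two-Sided Relaxation Technique

In this section, we turn finitely many records into bounds that are valid on all of $T$. Assumption A is in force in Sections 3 and 4.

Suppose that a table holds records $(h_j,x^j,y^j,z^j)$ at $t^1,\dots,t^J$, and put $w^j=z^j-y^j$. For $\alpha$ in the unit simplex of $R^J$, let $t_\alpha=\sum_j\alpha_jt^j$ and $x_\alpha=\sum_j\alpha_jx^j$, and define

$$\underline h(t,\alpha)=\sum_j\alpha_j\big(h_j+\langle z^j,t-t^j\rangle\big)-\|t-t_\alpha\|,$$

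$$\overline h(t,\alpha)=\sum_j\alpha_j\big(h_j+\langle y^j,t-t^j\rangle\big)+\|t-t_\alpha\|.$$

These are diagonal versions of the saddle bounds in [1, 8]. In [12] the unknown primal sensitivity at $t$ is replaced by its worst value. Here it is averaged out.

**Lemma 3.1.** *For all $t\in T$ and all $\alpha$,*

$$\underline h(t,\alpha)\le h(t)\le\overline h(t,\alpha),\qquad(x_\alpha,t_\alpha)\in\Gamma,\qquad F(x_\alpha,t)\le\overline h(t,\alpha).$$

*Proof.* By (2.3),

$$h_j+\langle z^j+y(t),t-t^j\rangle\le h(t)\le h_j+\langle y^j+z(t),t-t^j\rangle.$$

After averaging with the weights $\alpha_j$, the unknown terms become $\langle y(t),t-t_\alpha\rangle$ and $\langle z(t),t-t_\alpha\rangle$. Both have absolute value at most $\|t-t_\alpha\|$. The second assertion follows from the convexity of $\Gamma$. The third follows from the convexity of $F(\cdot,t)$ and (2.1). □

Next we measure the quality of the table. Let $Z=T\times3B^\circ$ and $a^j=(t^j,w^j)\in Z$. For points $a=(t,\mu)$ and $a'=(t',\mu')$, put

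$$\sigma(a,a')=\langle t-t',\mu-\mu'\rangle,\qquad G(a)=\min_j\sigma(a,a^j).$$

Thus $\langle t,\mu\rangle-G(t,\mu)$ is the Fitzpatrick function [7] of the sampled points. Adding records can only decrease $G$. By (2.4), every record that the solver may return, whether tabulated or not, satisfies

$$(t,w(t))\in Z,\qquad G(t,w(t))\ge0.\tag{3.1}$$

The next lemma limits how much a new record can lower $G$ at points where $G$ is nonnegative. It is a finite analogue of an estimate for enlargements of monotone operators; compare [3].

**Lemma 3.2.** *Suppose that $G\le E$ on $Z$. If $a,a'\in Z$ satisfy $G(a)\ge0$ and $G(a')\ge0$, then $\sigma(a,a')\ge-4E$.*

*Proof.* For every $j$, the parallelogram identity gives

$$\sigma\Big(\frac{a+a'}2,a^j\Big)=\tfrac12\sigma(a,a^j)+\tfrac12\sigma(a',a^j)-\tfrac14\sigma(a,a')\ge-\tfrac14\sigma(a,a').$$

Since $(a+a')/2\in Z$, the minimum of the left side over $j$ is at most $E$. □

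**Theorem 3.3.** *Suppose that $G\le\varepsilon$ on $Z$. Given $t\in T$, let $\alpha$ minimize the convex function*

$$\gamma(t,\alpha)=\sum_j\alpha_j\langle w^j,t^j-t\rangle+3\|t-t_\alpha\|$$

*over the simplex. Then:*

*(i) the interval $[\underline h(t,\alpha),\overline h(t,\alpha)]$ contains $h(t)$ and has length at most $\varepsilon$;*

*(ii) $x_\alpha$ is feasible at $t_\alpha$, with $\|t-t_\alpha\|\le\varepsilon$ and $F(x_\alpha,t)\le h(t)+\varepsilon$;*

*(iii) if $t+5\varepsilon B\subset T$, then $t_\alpha=t$, so that $x_\alpha$ is feasible and $\varepsilon$-optimal for $(\mathrm Q_t)$.*

*Proof.* We have

$$\gamma(t,\alpha)=\max_{\mu\in3B^\circ}\sum_j\alpha_j\,\sigma((t,\mu),a^j).$$

The sum is affine in $\alpha$ and in $\mu$ separately. By the minimax theorem, the minimum of $\gamma(t,\cdot)$ equals $\max_{\mu\in3B^\circ}G(t,\mu)$, which is at most $\varepsilon$. On the other hand,

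$$\gamma(t,\alpha)=\big(\overline h(t,\alpha)-\underline h(t,\alpha)\big)+\|t-t_\alpha\|.$$

Both terms are nonnegative, so Lemma 3.1 yields (i) and (ii).

For (iii), let $\mu$ maximize $G(t,\cdot)$ on $3B^\circ$. Then $G(t,\mu)\ge0$ by (3.1). Choose $e$ with $\|e\|=1$ and $\langle e,\mu\rangle=\|\mu\|_*$, and put $s=t+5\varepsilon e\in T$. Lemma 3.2, applied to $(t,\mu)$ and $(s,w(s))$, gives

$$5\varepsilon\big(\langle e,w(s)\rangle-\|\mu\|_*\big)\ge-4\varepsilon.$$

Hence $\|\mu\|_*\le2+4/5<3$. Since $(\alpha,\mu)$ is a saddle point, $\mu$ maximizes the linear function $\langle t-t_\alpha,\cdot\rangle$ over $3B^\circ$. As $\mu$ is an interior point, $t=t_\alpha$. □

It remains to reach $G\le\varepsilon$ with few records. This task involves only the monotone map $w$.

## 4 Algorithm and its Theoretical Analysis

In this section, we state the algorithm, bound its number of solves, and prove that the bound is optimal.

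### 4.1 Adaptive sandwich algorithm

The function $G$ is not concave. However, for $\xi\in R^p$ the function

$$G_\xi(t,\mu)=G(t,\mu)-\tfrac14|t+\mu-\xi|^2$$

is concave, because each function in the minimum has the quadratic part

$$\langle t,\mu\rangle-\tfrac14|t+\mu|^2=-\tfrac14|t-\mu|^2.$$

The vector $t+\mu$ is Minty's coordinate [18]. The algorithm discretizes only this coordinate and treats the other $p$ dimensions by cutting planes. We write

$$P_\xi=\{a\in Z\mid G_\xi(a)>0\},$$

which is a convex set.

A linear substitution $t\mapsto Lt$, with all dual vectors multiplied by $L^{-\top}$, preserves the preceding sections. We may therefore choose the Euclidean structure. Lemma 4.2 makes a choice that depends only on $T$ and $B$. Below, $\operatorname{diam}T$ is measured in $\|\cdot\|$.

**AS Algorithm:**

*Step 0:* Given $\varepsilon>0$, use the coordinates of Lemma 4.2. Start the table with one record. Let $E$ be the smallest number $2^k\varepsilon$, $k=0,1,\dots$, that is at least $6\operatorname{diam}T$.

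*Step 1:* If $E=\varepsilon$, return the table. Otherwise choose a smallest set $\Xi$ such that the Euclidean balls of radius $\sqrt E$ with centers in $\Xi$ cover $T+3B^\circ$.

*Step 2:* Treat each $\xi\in\Xi$ in turn. While $\max_ZG_\xi>E/4$, find the centroid $(t^*,\mu^*)$ of $P_\xi$, solve $(\mathrm Q_{t^*})$, and add its record to the table.

*Step 3:* Replace $E$ by $E/2$ and go to Step 1.

### 4.2 Convergence of AS Algorithm

**Theorem 4.1.** *At every visit to Step 1, $G\le E$ on $Z$. Step 2 makes at most $14p$ solves for each $\xi$. In particular, the algorithm terminates with $G\le\varepsilon$ on $Z$.*

*Proof.* Initially $G\le6\operatorname{diam}T\le E$. Assume that $G\le E$ at Step 1, and fix $\xi\in\Xi$. Let $G^k$, $G^k_\xi$ and $P^k$ denote $G$, $G_\xi$ and $P_\xi$ after $k$ solves in the loop for $\xi$. Then $G^0\le E$.

First we bound the volume of $P^k$ from above. While the loop runs, $P^k$ is a nonempty relatively open subset of $Z$, so it has positive volume. Its centroid $a^*=(t^*,\mu^*)$ satisfies

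$$\sigma\big(a^*,(t^*,w(t^*))\big)=0,$$

and hence $a^*\notin P^{k+1}$. The convex set $P^{k+1}\subset P^k$ therefore lies in a closed halfspace with $a^*$ on its boundary. By Grünbaum's theorem [9], such a halfspace contains at most the fraction $1-1/e$ of the volume of $P^k$. Thus

$$\operatorname{vol}P^k\le(1-1/e)^k\operatorname{vol}P^0.\tag{4.1}$$

Next we bound the volume from below. Let $a=(t,\mu)\in P^0$. Then

$$0\le\tfrac14|t+\mu-\xi|^2<G^0(a)\le E.$$

Every new sample $a'$ has $G^0(a')\ge0$ by (3.1), so Lemma 3.2 gives $\sigma(a,a')\ge-4E$. Consequently

$$G^k_\xi(a)\ge-5E\quad\text{for all }a\in P^0\text{ and all }k.$$

Suppose that the loop continues after $k$ solves. Then $G^k_\xi(\hat a)>E/4$ for some $\hat a\in Z$. By concavity, for every $a\in P^0$,

$$G^k_\xi\Big(\frac{20\hat a+a}{21}\Big)>\frac{5E-5E}{21}=0.$$

So $P^k$ contains a copy of $P^0$ scaled by $1/21$, and

$$\operatorname{vol}P^k\ge21^{-2p}\operatorname{vol}P^0.\tag{4.2}$$

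From (4.1) and (4.2) we get $k\le2p\ln21/\ln(e/(e-1))<14p$. The loop therefore makes at most $14p$ solves.

At the end of Step 2, $G_\xi\le E/4$ on $Z$ for all $\xi\in\Xi$. Given $(t,\mu)\in Z$, choose $\xi\in\Xi$ with $|t+\mu-\xi|^2\le E$. Then $G(t,\mu)\le E/4+E/4=E/2$, which completes the induction. □

### 4.3 Computational complexity of AS Algorithm

Let $N(K,K')$ be the least number of translates of $K'$ that cover $K$, and put

$$\mathcal N=N(T,\varepsilon B).$$

We write $u\lesssim v$ if $u\le C^pv$ for an absolute constant $C$, and $u\approx v$ if $u\lesssim v\lesssim u$. Two results from convex geometry are needed.

* **Milman's theorem** ([17]; see [21, Chapter 7]). For every origin-symmetric convex body $K\subset R^p$ there is a centered ellipsoid $\mathcal E$ such that $N(K,\mathcal E)$, $N(\mathcal E,K)$, $N(K^\circ,\mathcal E^\circ)$ and $N(\mathcal E^\circ,K^\circ)$ are all $\lesssim1$.
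* **The Rogers–Shephard inequality** [22]. It gives $\operatorname{vol}(T-T)\le4^p\operatorname{vol}T$.

**Lemma 4.2.** *There are linear coordinates, numbers $r_1\ge\dots\ge r_p>0$ and a point $t^0$ with the following properties. Put $W=T\cap(t^0+B^\circ)$ and $V(E)=\prod_i\max\{1,r_i/\sqrt E\}$. Then $\operatorname{diam}T\lesssim r_1^2$, and for every $E>0$,*

$$N(T,EB)\approx V(E)^2,\qquad N(T+3B^\circ,\sqrt ED)\approx V(E),\qquad N(W,\sqrt ED)\approx V(E).$$

*Proof.* Let $A_1D$ and $A_2D$ be Milman ellipsoids of $T-T$ and $B^\circ$. Take a singular value decomposition $A_2^\top A_1=U_2\Sigma U_1^\top$ with $\Sigma=\operatorname{diag}(r_i^2)$, and put $L=\Sigma^{1/2}U_1^\top A_1^{-1}$. Then

$$LA_1D=L^{-\top}A_2D=\Sigma^{1/2}D.$$

In the new coordinates, both ellipsoids equal the ellipsoid $\mathcal E$ with semiaxes $r_i$.

Call a convex set $K$ *regular* if $N(K,\mathcal E)\lesssim1$ and $\operatorname{vol}\mathcal E\lesssim\operatorname{vol}K$. The two quoted results show that $T$ and $B^\circ$ are regular, and hence so is $T+3B^\circ$. Moreover,

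$$\int\operatorname{vol}\big(T\cap(v+B^\circ)\big)\,dv=\operatorname{vol}T\cdot\operatorname{vol}B^\circ.$$

The integrand vanishes outside $T+B^\circ$, whose volume is $\lesssim\operatorname{vol}\mathcal E$. So $W$ is regular for some $t^0$.

Let $\mathcal E'$ be the coordinate ellipsoid with semiaxes $r_i'$. We claim that every regular $K$ satisfies

$$N(K,\mathcal E')\approx\prod_i\max\{1,r_i/r_i'\}.\tag{4.3}$$

Let $\mathcal E''$ have semiaxes $\min\{r_i,r_i'\}$. The right side of (4.3) is $\operatorname{vol}\mathcal E/\operatorname{vol}\mathcal E''$, and

$$\mathcal E''\subset\mathcal E\cap\mathcal E'\subset\sqrt2\,\mathcal E''.$$

The usual packing argument gives $N(\mathcal E,\mathcal E'')\le3^p\operatorname{vol}\mathcal E/\operatorname{vol}\mathcal E''$, which proves the upper estimate. For the lower estimate, the intersection of a translate of $\mathcal E$ with a translate of $\mathcal E'$ lies in a translate of $2\sqrt2\,\mathcal E''$. Therefore

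$$\operatorname{vol}K\le N(K,\mathcal E)\,N(K,\mathcal E')\,8^{p/2}\operatorname{vol}\mathcal E'',$$

and (4.3) follows.

Taking $\mathcal E'=\sqrt ED$ gives the last two estimates of the lemma. Milman's theorem gives $N(T,EB)\approx N(T,E\mathcal E^\circ)$, and $E\mathcal E^\circ$ has semiaxes $E/r_i$. This gives the first estimate.

Finally, a convex set covered by $k$ translates of $\mathcal E$ has Euclidean diameter at most $2kr_1$. Applying this to $T$ and $B^\circ$ shows that $\operatorname{diam}T\lesssim r_1^2$. □

**Theorem 4.3.** *There is an absolute constant $C$ such that, under Assumption A and for every $\varepsilon>0$, AS Algorithm makes at most*

$$C^p\sqrt{\mathcal N}$$

*solves of $(\mathrm Q_t)$. Its table satisfies the conclusions of Theorem 3.3 at every $t\in T$.*

*Proof.* By Theorem 4.1 and Lemma 4.2, the number of solves is $\lesssim1+\sum_kV(2^k\varepsilon)$. The sum runs over those $k\ge1$ with $2^k\varepsilon<12\operatorname{diam}T$.

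If $2^k\varepsilon\le r_1^2$, the first factor of $V$ shows that $V(2^k\varepsilon)\le2^{-k/2}V(\varepsilon)$. These terms sum to at most $3V(\varepsilon)$. All other terms equal one, and there are $O(p)$ of them because $\operatorname{diam}T\lesssim r_1^2$. The total is therefore $\lesssim V(\varepsilon)\approx\sqrt{\mathcal N}$. The last assertion follows from Theorem 4.1. □

For example, if $T=[0,1]^p$ and $\|y\|_1,\|z\|_1\le L$, then $(C'L/\varepsilon)^{p/2}$ solves suffice for $\varepsilon\le L$, with $C'$ absolute. The numbers of variables and constraints do not enter.

**Remark 4.4.** Centroids can be avoided at the price of a logarithm. Fix $p$ and polytopes $T$ and $B$, and let $\varepsilon\to0$. Make only the pass $E=2\varepsilon$, take $\Xi$ to be a cubic grid, and run the central-cut ellipsoid method for each $\xi$, starting from a ball that contains $Z$.

A center outside $Z$ is cut using a facet of $Z$. At a center in $Z$, make one solve and cut with the gradient of the new concave piece of $G_\xi$. This piece is nonpositive at the center, so the cut keeps $P_\xi$; a zero gradient proves that $P_\xi$ is empty.

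All pieces are bounded below on $Z$ by a constant. Hence, as in (4.2), $P_\xi$ contains a copy of $Z$ scaled by a factor of order $\varepsilon$ as long as $\max_ZG_\xi>\varepsilon/2$. So $O(\log(1/\varepsilon))$ cuts suffice for each $\xi$. This variant builds the table with $O(\varepsilon^{-p/2}\log(1/\varepsilon))$ solves and as many further arithmetic operations.

### 4.4 Lower bounds

An algorithm now knows $T$, the norm and $\varepsilon$, and learns about the instance only through queries. For every instance and every admissible solver, it must return a function within $\varepsilon$ of $h$ on $T$ with probability at least $2/3$.

**Theorem 4.5.** *There is an absolute constant $c>0$ such that, for every $T$, every norm and every $\varepsilon>0$, the worst-case number of queries on linear programs with affine cost and right-hand side that satisfy Assumption A is at least*

*(a) $c^p\sqrt{\mathcal N}$, if each query returns a record together with an optimal dual vector;*

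*(b) $c^p\mathcal N$, if the same queries must be chosen nonadaptively;*

*(c) $c^p\mathcal N$, if a query at $t$ returns only the germ of $h$ at $t$, which includes its value and all existing derivatives.*

*Proof.* Each part uses $k$ pairs of instances $(I_j,I_j')$ and disjoint sets $S_j\subset T$ with three properties:

* The value functions of $I_j$ and $I_j'$ differ by $3\varepsilon$ at some point.
* The two instances admit identical answers outside $S_j$.
* The distribution of the queries made on $I_j$ does not depend on $j$.

Suppose that at most $Q$ queries are made. For some $j$, the run on $I_j$ visits $S_j$ with probability at most $Q/k$. With probability at least $2/3-Q/k$, the run on $I_j'$ then returns a correct answer for $I_j$, which is wrong for $I_j'$. Hence $Q\ge k/3$.

(a) Use the coordinates and the set $W$ of Lemma 4.2. For $u\in W$ define

$$\ell_u(t)=\tfrac12|t-t^0|^2-\tfrac12|t-u|^2.$$

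This function is affine in $t$, with gradient $u-t^0\in B^\circ$. Choose a maximal set $u^1,\dots,u^k\in W$ with Euclidean distances greater than $6\sqrt\varepsilon$. Then

$$k\ge N(W,6\sqrt\varepsilon D)\approx V(36\varepsilon)\approx\sqrt{\mathcal N}.$$

Enlarge this set to a finite set $U\subset W$ so dense that $\operatorname{dist}(t,U)^2\le\operatorname{dist}(t,W)^2+\varepsilon$ on $T$, where the distances are Euclidean.

Let every $I_j$ be the program $\min\{x\mid x\ge\ell_u(t),\ u\in U\}$. Obtain $I_j'$ by adding $3\varepsilon$ to the right-hand side of row $u^j$. The optimal values at $u^j$ differ by $3\varepsilon$. Outside

$$S_j=\{t\in T\mid\ell_{u^j}(t)+3\varepsilon>\max_{u\in U}\ell_u(t)\},$$

an optimal primal-dual pair of $I_j$ remains optimal for $I_j'$.

If $t\in S_j$ and $\pi(t)$ is its Euclidean projection on the convex set $W$, then

$$|\pi(t)-u^j|^2\le|t-u^j|^2-\operatorname{dist}(t,W)^2<7\varepsilon.$$

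Since $2\sqrt7<6$, the sets $S_j$ are disjoint. Assumption A holds because $y=0$ and $z\in B^\circ$.

(b) Choose a finite symmetric set $U\subset B^\circ$ such that $\nu(s)=\max_{u\in U}\langle u,s\rangle\ge\|s\|/2$ for all $s$. Choose a maximal set $v^1,\dots,v^k\in T$ with distances greater than $12\varepsilon$ in $\|\cdot\|$. Then $k\ge N(T,12\varepsilon B)\ge25^{-p}\mathcal N$, and the sets $S_j=T\cap(v^j+6\varepsilon B)$ are disjoint. Let $I_j$ and $I_j'$ be

$$\min\{x\mid x\ge\delta,\ x\ge\langle u,t-v^j\rangle,\ u\in U\}$$

with $\delta=0$ and $\delta=3\varepsilon$, respectively. The values at $v^j$ differ by $3\varepsilon$, and the row $x\ge\delta$ is inactive outside $S_j$. The third property holds by nonadaptivity.

(c) Keep $U$, $v^j$ and $S_j$ from (b). Let every $I_j$ be one program with $h=0$, and let $I_j'$ be

$$\min\{x_0-\langle x,t-v^j\rangle\mid x\in\operatorname{conv}U,\ x_0\ge3\varepsilon,\ x_0\ge\langle u,t-v^j\rangle,\ u\in U\}.$$

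Its sensitivities lie in $B^\circ$. Its value is $\max\{0,3\varepsilon-\nu(t-v^j)\}$, which equals $3\varepsilon$ at $v^j$ and vanishes near every point outside $S_j$. □

The bounds in (b) and (c) are also sharp up to a factor $C^p$, since $h$ is 2-Lipschitz and its values on an $\varepsilon/2$-net suffice.

## 5 Applications

In this section, we treat two problems whose structure supplies the norm required by Assumption A.

### 5.1 Sum of linear ratios problems

As in [12], let $T^0=\prod_i[\underline t_i^0,\overline t_i^0]$ be the box formed by the ranges of the denominators on $\Omega$, and put $\kappa_i=\overline t_i^0/\underline t_i^0$. Here $h$ is the value of $(\mathrm P_t)$, with $h(t)=+\infty$ when that program is infeasible.

**Theorem 5.1.** *Let $\Phi>0$ and $0<\varepsilon<1$. By solving at most*

$$(C/\varepsilon)^{p/2}\log_2(2/\varepsilon)\prod_{i=1}^p(1+\log_2\kappa_i)$$

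*linear programs, each with $n+1$ nonnegative variables and $m+p+1$ constraints, one obtains a set $X\subset\Omega$ of at most that cardinality with the following property. For every $t\in T^0$ with $h(t)\le\Phi$, some $x\in\operatorname{conv}X$ satisfies*

$$g(x)\ge(1-\varepsilon)t,\qquad\psi(x,t)\le h(t)+\varepsilon\Phi.\tag{5.1}$$

*Conversely, there are instances with $T^0=[1,2]^p$ and $\Phi=4$ for which every set $X\subset\Omega$ with this property has at least $(c/\varepsilon)^{p/2}$ points. Both constants are absolute.*

*Proof.* Dividing the numerators by $\Phi$, assume that $\Phi=1$. Cover $T^0$ by at most $\prod_i(1+\log_2\kappa_i)$ boxes $\prod_i[\tau_i,2\tau_i]$. On one such box use the parameters $u_i=\tau_i/t_i\in[1/2,1]$.

Put $\delta=\varepsilon/3$. For $R=1,2,4,\dots$, up to the first power of two that is at least $1/\delta$, consider

$$\begin{array}{ll}\min&\displaystyle\sum_iu_if_i(x)/\tau_i+R\rho\\ \text{s.t.}&g_i(x)/\tau_i+\rho\ge1/u_i,\quad i=1,\dots,p,\\ &\displaystyle\sum_if_i(x)/\tau_i\le2,\quad x\in\Omega,\quad\rho\ge0.\end{array}\tag{5.2}$$

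If $h(t)\le1$, an optimal solution of $(\mathrm P_t)$ is feasible for (5.2) with $\rho=0$, so the value of (5.2) is at most $h(t)$. Feasibility of (5.2) does not depend on $u$ or $R$. If it fails, the box can be discarded.

Problem (5.2) has the form $(\mathrm Q_u)$, since $1/u_i$ is convex. Let $\lambda_i\ge0$ be the multipliers of its first $p$ rows. Weak duality and the tangent inequality for $1/u_i$ show that

$$y_i=f_i(x)/\tau_i,\qquad z_i=-\lambda_i/u_i^2$$

form a record. The dual constraint of $\rho$ gives $\sum_i\lambda_i\le R$. Thus $\|y\|_1\le2$ and $\|z\|_1\le4R$.

Apply Theorem 4.3 with the norm $4R\|\cdot\|_\infty$ and the accuracy $R\delta$. Then $\mathcal N\le\lceil1/\delta\rceil^p$, independently of $R$. Let $X$ consist of the $x$-parts of all records. This gives the stated count.

Fix $t$ in the box with $h(t)\le1$. For each $R$, Theorem 3.3(ii) gives a pair $(x_R,\rho_R)$ with $x_R\in\operatorname{conv}X$. It is feasible at some $u'$ with $\|u'-u\|_\infty\le\delta/4$, so that $|1/u_i'-1/u_i|\le\delta$. Therefore

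$$g(x_R)\ge(1-\delta-\rho_R)t,\qquad\psi(x_R,t)\le h(t)+R(\delta-\rho_R),\qquad\rho_R\ge0.\tag{5.3}$$

If $\rho_1\le2\delta$, then $x_1$ satisfies (5.1). Suppose that $\rho_1>2\delta$. For the largest $R$, the inequalities $\psi\ge0$ and $h(t)\le1$ give $\rho_R\le\delta+1/R\le2\delta$. So there is an $R$ with $\rho_R>2\delta\ge\rho_{2R}$.

Choose $\theta\in[0,1]$ with $\theta\rho_R+(1-\theta)\rho_{2R}=2\delta$, and put $x=\theta x_R+(1-\theta)x_{2R}$. By (5.3), $g(x)\ge(1-3\delta)t$ and

$$\psi(x,t)-h(t)\le R\big((2-\theta)\delta-\theta\rho_R-2(1-\theta)\rho_{2R}\big)\le R(2\delta-2\delta)=0.$$

This proves (5.1).

For the converse, let $q(u)=|u|^2/p$. Let $U\subset[1,2]^p$ be a finite Euclidean $\sqrt{\varepsilon p}$-net that contains the vertices of the cube. Take

$$\Omega=\operatorname{conv}\{(q(u),u)\mid u\in U\},\qquad f_i(x_0,x)=x_0/p,\qquad g_i(x_0,x)=x_i.$$

For $u\in U$ we have $h(u)\le q(u)\,p^{-1}\sum_iu_i^{-1}\le4$. A point that satisfies (5.1) at $t=u$ has $x\ge(1-\varepsilon)u$ and $x_0\le q(u)+8\varepsilon$. At this point, the affine function

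$$x_0-2\langle u,x\rangle/p+q(u)$$

is at most $16\varepsilon$, so the same holds at some point of $X$. On $\Omega$ this function is at least $|x-u|^2/p$.

Hence the balls of radius $5\sqrt{\varepsilon p}$ around the $x$-parts of $X$ cover the cube. Each has volume at most $(50\pi e\varepsilon)^{p/2}$, which gives the lower bound. □

The set $X$ serves many problems at once. Take any $x^*\in\Omega$ with $\phi(x^*)\le\Phi$, and apply (5.1) at $t=g(x^*)$. We obtain $x\in\operatorname{conv}X$ with

$$g(x)\ge(1-\varepsilon)g(x^*),\qquad\phi(x)\le\frac{\phi(x^*)+\varepsilon\Phi}{1-\varepsilon}.$$

Within these tolerances, $\operatorname{conv}X$ can replace $\Omega$ under any additional constraint $g(x)\in S$ with $S$ upward closed, even if $S$ is nonconvex or is specified later. This addresses one case of the nonconvex feasible sets raised in the conclusion of [12]. The search over $S$ still has to be done, but it needs no further linear program over $\Omega$.

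### 5.2 Nonnegative costs and demands

**Theorem 5.2.** *In (1.1), let all $b^i,c^i$ be nonnegative, let $A$ be arbitrary, and suppose that the program is feasible at $t=(1,\dots,1)$. Let $\kappa\ge1$ and $0<\varepsilon\le1$. After at most*

$$(C/\varepsilon)^{p/2}(1+\log_2\kappa)^p$$

*solves, with $C$ absolute, one can compute from the records a feasible solution of cost at most $(1+\varepsilon)h(t)$ for every $t\in[1,\kappa]^p$.*

*Proof.* Scaling a feasible solution shows that the program is feasible for all $t>0$. Cover $[1,\kappa]^p$ by at most $(1+\log_2\kappa)^p$ boxes $[\tau,2\tau]$. On such a box, $2x(\tau)$ is feasible with cost at most $4h(\tau)$, and

$$h(\tau)\le h(t)\le4h(\tau).$$

If $h(\tau)=0$, then $2x(\tau)$ is optimal throughout the box. Otherwise, $y,z\ge0$ and

$$\langle\tau,y\rangle\le c(t)^\top x=h(t),\qquad\langle\tau,z\rangle\le b(t)^\top\lambda=h(t).$$

So Assumption A holds with $\|s\|=4h(\tau)\max_i|s_i|/\tau_i$.

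Apply Theorem 4.3 with the accuracy $\varepsilon h(\tau)/2$, for which $\mathcal N\le\lceil4/\varepsilon\rceil^p$. Theorem 3.3(ii) gives $t\le(1+\varepsilon/8)t_\alpha$. Hence $(1+\varepsilon/8)x_\alpha$ is feasible at $t$. Its cost is at most $(1+\varepsilon/8)(1+\varepsilon/2)h(t)\le(1+\varepsilon)h(t)$. □

The multiparametric case is named as a further direction in [20]. Theorem 5.2 covers it for nonnegative data, with the cost varying as well, when scaled convex combinations of stored solutions are allowed.

## 6 Conclusion

For parametric programs with bounded sensitivities, the number of primal-dual solves needed to approximate the value function uniformly is the square root of the size of a Lipschitz grid, up to a constant factor per parameter. In this measure, varying the cost and the right-hand side together is no harder than varying the right-hand side alone, although convexity of the value function is lost. Both adaptivity and information from the solutions of the subproblems are necessary for this conclusion.

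The lower bounds concern the whole value function, and we do not claim that they hold for minimization alone. Parameters in the constraint matrix [5] lie outside the model. It remains open whether the factor $\log(2/\varepsilon)$ in Theorem 5.1 can be removed, and whether the simpler rule of always solving at a point of largest gap attains the optimal order. The practical performance of the method has not been tested.
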